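\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cal}{\operatorname{Cal}}
\newcommand{\tr}{\operatorname{tr}}

\title{Robust and Reliable Losses Under Unknown Label Noise:\\ The Complete Trade-off Between Labels and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss functions that are robust to label noise preserve accuracy, but their minimisers need not be calibrated. Olmin and Lindsten (2022) asked for a loss that gives both properties without an estimate of the noise. We study this question when examples may be annotated repeatedly. The noise may depend on the input and the class in any way that leaves the true class as the most probable annotation. We show that the desired losses exist, that they must reproduce a clean risk exactly, and that they must use a random number of labels per example. Our main theorem determines their price. Two explicit inequalities characterise which profiles of labelling cost and variance can be attained over all noise levels at once, up to constants independent of the number of classes. For instance, $1+\delta$ labels per example suffice on average, and the variances then available are described by a sharp series test. We also show that one loss in this region cannot be improved by knowing the noise. For every distribution of noise levels, it attains the asymptotic minimax calibration error, within an absolute constant, of fully adaptive learners that are told the noise level of each example.
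\end{abstract}

\section{Introduction and preview of contribution}

A probabilistic classifier should be accurate, and its probabilities should agree with observed frequencies. With clean labels, a strictly proper loss serves both purposes, since its risk is minimised by the true conditional distribution (Gneiting \& Raftery, 2007). Label noise separates the two. Olmin and Lindsten (2022) showed that strictly proper losses keep their accuracy under an input-dependent noise model but lose calibration, and that the symmetric robust losses of Ghosh et al.\ (2017) do not restore it. They left open the construction of a loss that is robust, has calibrated minimisers and needs no estimate of the noise.

The usual remedies rely on a model of the noise. A known transition matrix can be inverted (Natarajan et al., 2013; Patrini et al., 2017). An unknown one can be identified from several labels per example (Dawid \& Skene, 1979; Liu et al., 2023), and Hanada and Futami (2026) obtain calibration guarantees in this way for class-conditional binary noise. When the noise varies freely between examples, there is no common matrix to estimate. Majority voting needs no model, but a vote of fixed size is another noisy label and leads to miscalibration (Cheng et al., 2022).

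We let the number of labels depend on chance and on the answers received. An example is described by its \emph{difficulty} $\kappa$, the number of labels that a plurality vote needs to be correct with probability $2/3$. The difficulty is unknown and has no upper bound. In this setting, we:

\paragraph{Determine the Price of Every Reliable Loss.}
A loss with calibrated minimisers under all such noise is automatically robust, and it contains an unbiased estimate of the clean one-hot label (Proposition~\ref{prop:structure}). Theorem~\ref{thm:region} characterises the pairs of functions of $\kappa$ that can bound the expected number of labels and the variance of such an estimate. Three points of the region illustrate the result (Corollary~\ref{cor:three}). With bounded expected cost, variance of order $\kappa\log^{1+\eta}\kappa$ is attainable and $\kappa\log\kappa$ is not. With bounded variance, the cost is of order $\kappa\log\log\kappa$. Between these extremes the logarithms disappear, and both quantities can be of order $\sqrt\kappa$.

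\paragraph{Show That Knowing the Noise Is Worth at Most a Constant Factor.}
The last of these losses gives squared calibration error of order $(\E\sqrt\kappa)^2/B$ from $B$ labels. Theorem~\ref{thm:minimax} gives a matching asymptotic lower bound for every distribution of noise levels and every number of classes. It applies to all learners, including those that use no loss function, allocate labels adaptively across examples and are told the noise level of each example.

\medskip
The closest earlier result is that of Lee and Valiant (2021). They determine the number of flips needed to estimate the fraction of coins with bias above $1/2$, when all biases are at a known distance $\Delta$ or more from $1/2$. For a constant fraction and confidence level this is of order $\Delta^{-2}\varepsilon^{-2}$, and they give an unbiased single-coin estimator for known $\Delta$. We need no gap, allow any number of classes and replace the worst difficulty by a mean. Unlike them, we do not track small class proportions or the confidence level. Adaptive sampling near a threshold is also used in nested simulation (Broadie et al., 2011; Giles \& Haji-Ali, 2019; Haji-Ali et al., 2022), where upper bounds are derived under density assumptions. Our construction builds on the randomised telescoping sums of McLeish (2011) and Rhee and Glynn (2015), and one of our two inequalities extends the iterated-logarithm bound of Farrell (1964) for sequential tests. To our knowledge, neither the characterisation nor the multiclass minimax theorem has appeared before.

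\section{Preliminaries}

There are $K\ge2$ classes, an input $X$ and a clean label $Y$, with $g_k(x)=\PP(Y=k\mid X=x)$. We write $e_k$ for the one-hot vector of class $k$ and $\mathbf 1_K$ for the vector of ones. The letter $C$ denotes a positive absolute constant that may change between occurrences. It never depends on $K$.

Let $\mathcal P$ be the set of $p\in\Delta^{K-1}$ with a unique largest entry, and let $y(p)$ be the position of that entry.

\begin{definition}[Plurality-preserving label noise]\label{def:noise}
An example is a random pair $(X,P)$ with $P\in\mathcal P$, and its clean label is $Y=y(P)$. Given $(X,P)$, its noisy labels $\tilde Y_1,\tilde Y_2,\dots$ are independent draws from $P$.
\end{definition}

The joint distribution of $(X,P)$ is unrestricted. If $P$ is row $Y$ of a matrix $T(X)$, we obtain every instance-dependent noise with $T_{kk}(x)>T_{kl}(x)$ for $l\ne k$. This includes the simple non-uniform noise studied by Olmin and Lindsten (2022), where a label is flipped with probability $\omega(x)<(K-1)/K$ to a uniformly chosen other class. The vector $P$ may also depend on features missing from $X$, so annotation errors may be correlated given $(X,Y)$. We write $\PP_p$ and $\E_p$ when $P=p$.

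\begin{definition}[Difficulty]
Let $\alpha_m(p)$ be the probability that the most frequent of $m$ draws from $p$, with ties broken uniformly, equals $y(p)$. The difficulty of $p$ is
\[
\kappa(p)=\min\{m\ge1:\alpha_m(p)\ge 2/3\}.
\]
\end{definition}

The difficulty is finite by the law of large numbers. For two classes it is of order $(p_1-p_2)^{-2}$.

\subsection{Reliable Loss Functions}

The calibration error of a model $f:\mathcal X\to\Delta^{K-1}$ is
\[
\Cal(f)=\E\,\bigl\|\E[e_Y\mid f(X)]-f(X)\bigr\|_2 ,
\]
and $f$ is calibrated if this is zero. Calibration always refers to the clean label.

A \emph{protocol} is a randomised stopping time $N$ for the noisy labels of one example, almost surely finite for each $p\in\mathcal P$. Its \emph{record} $Z$ consists of $\tilde Y_1,\dots,\tilde Y_N$ and the randomisation. A loss is a function $\ell(q,Z)$ of the record and of a prediction $q$ in the open simplex, integrable under each $\PP_p$. Its noisy risk is $\E\,\ell(f(X),Z)$. The next definition carries the calibration-based strict properness of Olmin and Lindsten (2022) over to noisy data.

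\begin{definition}[Reliable loss]
A loss is reliable if, for every finitely supported distribution of $(X,P)$ with $g(X)$ in the open simplex, the noisy risk has a minimiser among all models and every minimiser is calibrated.
\end{definition}

\subsection{Exact Soft Labels}

\begin{definition}[Exact soft label and profile]
An exact soft label is a protocol together with a function $W\in\mathbb R^K$ of its record such that $\E_pW=e_{y(p)}$ for all $p\in\mathcal P$. Let $c=(c_j)_{j\ge0}$ and $v=(v_j)_{j\ge0}$ be non-decreasing sequences in $[1,\infty)$. The soft label has profile $(c,v)$ if
\[
\E_pN\le c_j\quad\text{and}\quad \E_p\|W\|_1^2\le v_j\qquad\text{whenever }\kappa(p)\le4^j .
\]
\end{definition}

We call $c$ the cost and, with a slight abuse of language, $v$ the variance. As in loss correction with known noise, entries of $W$ may be negative.

\section{Main results}

We address three questions.
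\begin{enumerate}[label=(\Alph*)]
\item Which losses are reliable?
\item How many labels do they need, and how much variance do they add?
\item Can another method do better, perhaps by using knowledge of the noise?
\end{enumerate}
All proofs are given in the supplementary material.

\subsection{Reliability Implies Robustness}

\begin{proposition}\label{prop:structure}
A loss is reliable if and only if there are a strictly proper loss $\ell_0$ on the open simplex and a function $h$ such that
\begin{equation}\label{eq:structure}
\E_p\,\ell(q,Z)=\ell_0(q,y(p))+h(p)\qquad\text{for all }q\text{ and all }p\in\mathcal P .
\end{equation}
In that case, a fixed affine function of finitely many differences $\ell(q,Z)-\ell(q',Z)$ is an exact soft label.
\end{proposition}

By \eqref{eq:structure}, the noisy and clean risks differ by a constant. A reliable loss is therefore robust in the sense of Ghosh et al.\ (2017) for every model class, including misspecified ones. In the other direction, an exact soft label turns any strictly proper $\ell_0$ into the reliable loss
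\begin{equation}\label{eq:loss}
\ell(q,Z)=\sum_{k=1}^K W_k\,\ell_0(q,k).
\end{equation}
Its unrestricted risk minimiser is $g$, so it preserves decision boundaries, recovers the clean probabilities and is calibrated.

The study of reliable losses thus reduces to that of exact soft labels. No protocol with bounded $N$ admits one, because $\E_pW$ would be a polynomial in $p$ taking different constant values on different open subsets of the simplex.

\subsection{The Trade-off Between Labels and Variance}

\begin{definition}[Admissible pair]
A pair $(c,v)$ of non-decreasing sequences in $[1,\infty)$ is admissible if, for every $j\ge0$,
\begin{align}
\sum_{i\le j}\frac{4^i}{v_i}&\le c_j, \label{eq:K}\\
\sum_{i\ge j}\frac1{v_i}\exp\Bigl(-\frac{c_iv_i}{4^i}\Bigr)&\le\frac1{v_j}. \label{eq:L}
\end{align}
\end{definition}

\begin{theorem}\label{thm:region}
There is an absolute constant $C$ such that the following hold for every $K\ge2$.
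\begin{enumerate}[label=(\roman*)]
\item If $(c,v)$ is admissible, there is an exact soft label with profile $(Cc,Cv)$ and $\sum_kW_k=1$.
\item If an exact soft label has profile $(c,v)$, then $(Cc,v)$ is admissible.
\end{enumerate}
\end{theorem}

Informally, variance $v_i$ at difficulty $4^i$ requires that a fraction $1/v_i$ of nearly tied examples be followed for about $4^i$ labels. A harder example looks nearly tied at every smaller scale and pays for all of them, which gives \eqref{eq:K}. Examples of difficulty $4^i$ must then be stopped at cost $c_i$. Any rule that does so also stops some harder examples by mistake, and \eqref{eq:L} says that these mistakes must fit within the fraction still being followed.

\begin{corollary}\label{cor:three}
Let $c$ and $v$ be non-decreasing sequences in $[1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item An exact soft label with bounded cost and variance $O(v_j)$ exists if and only if $\sum_j4^j/v_j<\infty$. For any $\delta>0$, one can then arrange $\E_pN\le1+\delta$ for all $p$, with the implied constant depending on $\delta$.
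\item An exact soft label with bounded variance and cost $O(c_j)$ exists if and only if $\sum_j\exp(-\gamma c_j/4^j)<\infty$ for some $\gamma>0$.
\item There is an exact soft label, which we call \emph{balanced}, such that for all $p\in\mathcal P$
\[
\E_pN\le C\sqrt{\kappa(p)},\qquad \E_p\|W\|_1^2\le C\sqrt{\kappa(p)} .
\]
\end{enumerate}
\end{corollary}

\paragraph{The construction.}
Given an admissible pair, put $\lambda_j=c_jv_j/4^j$, which is at least $1$ by \eqref{eq:K}. Define the smoothed sequences
\[
u_j=\min_{i\le j}8^{j-i}v_i,\qquad \rho_j=\min_{i\le j}(\lambda_i+j-i).
\]
A \emph{vote} in round $j$ is a plurality vote on $4^j$ fresh labels. Round $j\ge0$ has two parts.
\begin{enumerate}
\item Take one vote, and let $V_j$ be its one-hot vector.
\item Take pairs of further votes, and let $D_n$ be the number of disagreeing pairs among the first $n$. As soon as $D_n>n/6$, end the round and set $A_j=0$. If this has not happened by $n=\lceil126\rho_j\rceil$, end the round and set $A_j=1$.
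\end{enumerate}
Define weights by
\[
w_0=u_0,\qquad w_{j+1}=\max\{u_{j+1},\,8^{A_j}w_j\}.
\]
The protocol draws one initial label, with one-hot vector $V_{-1}$, and a uniform variable $U\in(0,1)$. It then carries out rounds $j=0,1,\dots$ for as long as $U\le1/w_j$, and returns
\begin{equation}\label{eq:W}
W=V_{-1}+\sum_{j\ge0}w_j\,\I\{U\le1/w_j\}\,(V_j-V_{j-1}).
\end{equation}
Agreement between votes raises the weight and makes stopping more likely. Because of the maximum, an accidental agreement has no further effect once $u_j$ has caught up. This is why the balanced choice, $u_j=2^j$ and $\rho_j=2$, loses no logarithmic factor. No noise rate or bound on the noise enters the construction. Since $\sum_kW_k=1$, the loss \eqref{eq:loss} is convex in the logits when $\ell_0$ is cross-entropy. For the Brier loss it equals $\|q-W\|_2^2$ up to a term free of $q$.

\subsection{Optimality Among All Learners}

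Let $P^\downarrow$ be $P$ with its entries sorted in decreasing order. We call it the \emph{noise level} of the example. Under simple non-uniform noise it is equivalent to $\omega(X)$. Let $\mu$ be its distribution, and set
\[
H=H(\mu)=\E\sqrt{\kappa(P^\downarrow)}\in[1,\infty].
\]

\begin{proposition}\label{prop:finite}
Suppose $H<\infty$, and compute the balanced soft label on $n$ independent examples. The expected number of labels used is at most $CnH$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $|\ell_0|\le1$ have clean risk $\mathcal R$, and let $\hat f$ minimise the empirical average of \eqref{eq:loss} over a finite class $\mathcal F$. Then
\[
\E\,\mathcal R(\hat f)-\min_{f\in\mathcal F}\mathcal R(f)\le C\sqrt{H\log(2|\mathcal F|)/n}.
\]
\item Fix a partition of $\mathcal X$ into $d$ bins. On each bin, let $\hat f$ be the Euclidean projection onto $\Delta^{K-1}$ of the average soft label, or any prediction if the bin is empty. Then $\E\,\Cal(\hat f)^2\le CdH/n$.
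\end{enumerate}
\end{proposition}

The bins may come from a previously trained classifier. In terms of the expected number of labels, both bounds are the familiar clean-label bounds with the sample size divided by $CH^2$.

We compare this with much better informed methods. An \emph{informed learner} knows $\mu$, receives any finite number of independent examples, and sees $X_i$ and $P_i^\downarrow$ for each of them. It requests noisy labels one at a time, from any examples and in any adaptive order, and returns a model $\hat f$. It has budget $B$ if its expected number of requests is at most $B$ under every data distribution with $P^\downarrow\sim\mu$. For definiteness take $\mathcal X=\mathbb R^K$, and let
\[
\mathfrak M_B(\mu)=\inf\,\sup\;\E\,\Cal(\hat f)^2,
\]
where the infimum is over informed learners with budget $B$ and the supremum is over these data distributions.

\begin{theorem}\label{thm:minimax}
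There is an absolute constant $C$ such that, for every $K\ge2$ and every $\mu$,
\[
\frac{H(\mu)^2}{C}\le\liminf_{B\to\infty}B\,\mathfrak M_B(\mu)\le\limsup_{B\to\infty}B\,\mathfrak M_B(\mu)\le C\,H(\mu)^2 .
\]
The upper bound is attained with the balanced soft label, whose protocol and loss use neither $\mu$ nor the noise levels.
\end{theorem}

In particular, calibration at the rate $B^{-1/2}$ is possible if and only if $\E\sqrt\kappa<\infty$. When $\mu$ is concentrated on vectors whose last $K-1$ entries are equal, the distributions used in the lower bound have simple non-uniform noise with a known function $\omega$.

\section{Discussion}

Olmin and Lindsten (2022) found that robustness does not imply reliability. Proposition~\ref{prop:structure} shows that the reverse implication does hold once the noise is unrestricted. The obstacle to having both properties is a fixed number of labels per example. By Corollary~\ref{cor:three}(i), it can be removed by an arbitrarily small increase in the average number, at the expense of variance.

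The comparison with known noise is instructive. For two classes and simple non-uniform noise, exact correction of a single label has second moment of order $\E\kappa$. The balanced loss pays $(\E\sqrt\kappa)^2$, which is never larger and can be finite when $\E\kappa$ is infinite. Spending about $\sqrt\kappa$ labels on an example of difficulty $\kappa$ is what Neyman allocation would prescribe if $\kappa$ were known. The protocol achieves this in expectation, although $\sqrt\kappa$ labels are in general far too few to estimate $\kappa$.

The results have limits. They require fresh annotations on demand, and they do not cover examples on which the most probable annotation is wrong. The constants in our proofs are large, and we make no claim that the stated protocol is tuned for practice. The lower bound in Theorem~\ref{thm:minimax} is asymptotic, and the budget at which it takes effect may depend on $\mu$ and $K$. Finally, an exact loss does not prevent overfitting. With negative soft labels, empirical cross-entropy can be unbounded below, so the Brier loss or bounded logits are preferable.

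\section{Conclusion}

Robust and reliable loss functions exist for all plurality-preserving label noise, and they need no estimate of it. We have characterised their attainable cost and variance up to absolute constants. One of them is minimax optimal for calibration, up to a constant, for every distribution of noise levels, even against learners that know those levels. The best constants remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Broadie, M., Du, Y., \& Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. \emph{Management Science}, 57.
\item Cheng, C., Asi, H., \& Duchi, J. (2022). How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.
\item Dawid, A. P., \& Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28.
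\item Eaton, M. L. (1967). Some optimum properties of ranking procedures. \emph{Annals of Mathematical Statistics}, 38.
\item Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35.
\item Ghosh, A., Kumar, H., \& Sastry, P. S. (2017). Robust loss functions under label noise for deep neural networks. \emph{AAAI}.
\item Giles, M. B., \& Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7.
\item Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\item Gneiting, T., \& Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102.
\item Haji-Ali, A.-L., Spence, J., \& Teckentrup, A. (2022). Adaptive multilevel Monte Carlo for probabilities. \emph{SIAM Journal on Numerical Analysis}, 60. arXiv:2107.09148.
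\item Hanada, K., \& Futami, F. (2026). Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.
\item Lee, J. C. H., \& Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}. arXiv:1904.09228.
\item Liu, Y., Cheng, H., \& Zhang, K. (2023). Identifiability of label noise transition matrix. \emph{ICML}.
\item McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17.
\item Natarajan, N., Dhillon, I. S., Ravikumar, P., \& Tewari, A. (2013). Learning with noisy labels. \emph{NeurIPS}.
\item Olmin, A., \& Lindsten, F. (2022). Robustness and reliability when training with noisy labels. \emph{AISTATS}, 922--942. arXiv:2110.03321.
\item Patrini, G., Rozza, A., Menon, A. K., Nock, R., \& Qu, L. (2017). Making deep neural networks robust to label noise: A loss correction approach. \emph{CVPR}.
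\item Rhee, C.-H., \& Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63.
\end{list}}

\newpage
\appendix
\noindent{\Large\bf Supplementary material}

\section{Plurality votes}

For a sorted vector $x\in\mathcal P$ and a permutation $\sigma$, let $\sigma x$ be the vector with entry $x_k$ in position $\sigma(k)$, so that $y(\sigma x)=\sigma(1)$. Set $\alpha_0=1/K$. Part (i) below is a classical property of selection rules (see Eaton, 1967), and we include its short proof.

\begin{lemma}\label{lem:vote}
Let $p\in\mathcal P$ and $m\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma$ is uniform, no randomised rule using at most $m$ draws from $\sigma p^\downarrow$ finds $\sigma(1)$ with probability above $\alpha_m(p)$.
\item Two independent votes, each on $m$ draws from $p$, agree with probability at most $\alpha_m(p)$.
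\item $1-\alpha_m(p)\le\exp(-\lfloor m/\kappa(p)\rfloor/18)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give the rule all $m$ draws, with class counts $n_k$, and write $x=p^\downarrow$. The posterior weight of $\sigma$ is proportional to $\prod_rx_r^{n_{\sigma(r)}}$. Suppose $n_k\ge n_l$. Exchanging the names $k$ and $l$ maps $\{\sigma(1)=l\}$ bijectively to $\{\sigma(1)=k\}$. It does not decrease the weight, since $x_1^{n_k}x_r^{n_l}\ge x_1^{n_l}x_r^{n_k}$. Hence the plurality vote is a Bayes rule. Its success probability is $\alpha_m(p)$ for every $\sigma$.

(ii) Take a sequence in which class $k$ is among the most frequent, and exchange the names $k$ and $y(p)$. By the same inequality its probability does not decrease, and the number of tied leaders is unchanged. So the vote equals $k$ with some probability $\pi_k\le\alpha_m(p)$, and $\sum_k\pi_k^2\le\alpha_m(p)$.

(iii) Take $r=\lfloor m/\kappa(p)\rfloor$ votes on disjoint batches of size $\kappa(p)$ and return the most frequent result. By Hoeffding's inequality, at most half of these votes are correct with probability at most $e^{-2r(1/6)^2}$. This holds for every permutation of $p$, so (i) applies.
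\end{proof}

\section{Complete proofs}

\subsection{Proof of Proposition~\ref{prop:structure}}

If \eqref{eq:structure} holds, the minimisers of the noisy risk are the models equal to $g$ almost surely, and these are calibrated.

Conversely, suppose that $\ell$ is reliable. Choose $p^1,\dots,p^K$ with $y(p^k)=k$. Let $X$ be constant and let $P=p^k$ with probability $g_k$. The only calibrated prediction is $g$. As $g$ is arbitrary in the open simplex, $\ell_0(q,k)=\E_{p^k}\ell(q,Z)$ is strictly proper. Replacing one $p^k$ by another $p$ with $y(p)=k$ gives a second strictly proper loss $\ell_1$. It differs from $\ell_0$ only for class $k$, by $\delta(q)=\E_p\ell(q,Z)-\ell_0(q,k)$.

For $z\in(0,\infty)^K$ and $i\in\{0,1\}$, let $\Phi_i(z)=\min_q\sum_lz_l\ell_i(q,l)$. The minimum is attained at $\bar z=z/\|z\|_1$. Thus $\Phi_i$ is finite and concave with supergradient $\ell_i(\bar z,\cdot)$. It is locally Lipschitz, and this supergradient is its gradient almost everywhere. The locally Lipschitz function
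\[
\Phi_1(z)-\Phi_0(z)=z_k\,\delta(\bar z)
\]
therefore has zero partial derivatives almost everywhere in all directions $l\ne k$, so it depends only on $z_k$. It is also homogeneous of degree one. Hence $\delta$ is a constant $h(p)$, which proves \eqref{eq:structure}.

Finally, $\mathbf 1_K$ and the vectors $\ell_0(q,\cdot)-\ell_0(q',\cdot)$ span $\mathbb R^K$. Otherwise some $z\neq0$ is orthogonal to all of them, and $q'=q+\varepsilon z$ lies in the open simplex for small $\varepsilon>0$. Strict properness gives $\langle q'-q,\ell_0(q,\cdot)-\ell_0(q',\cdot)\rangle>0$, a contradiction. Write each $e_k$ as a linear combination of the spanning vectors. The same combination of $1$ and the differences $\ell(q,Z)-\ell(q',Z)$ has expectation $\I\{y(p)=k\}$. \qed

\subsection{Proof of Theorem~\ref{thm:region}(i)}

Fix $p$, and let $J\ge0$ be the least integer with $\kappa(p)\le4^J$. By monotonicity of $c$ and $v$, it suffices to prove exactness and the bounds $Cc_J$ and $Cv_J$. For the analysis, generate all rounds, whether or not the protocol reaches them. They are independent of each other and of $U$. The definitions give
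\[
u_{j+1}=\min\{v_{j+1},8u_j\},\qquad \rho_{j+1}=\min\{\lambda_{j+1},\rho_j+1\}.
\]
In particular $u$ is non-decreasing, $\rho_j\ge1$, and $u_j\le w_j\le w_{j+1}\le8w_j$. The entries of \eqref{eq:W} clearly sum to one.

\paragraph{Step 1: single rounds.}
Let $n_j$ be the number of pairs used in round $j$. If $j<J$, a pair disagrees with probability at least $1/3$ by Lemma~\ref{lem:vote}(ii). Hoeffding's inequality gives $\PP_p(D_n\le n/6)\le e^{-n/18}$, and so
\begin{equation}\label{eq:below}
\E_pn_j\le19,\qquad \PP_p(A_j=1)\le e^{-7\rho_j}\le e^{-6}e^{-\rho_j}\qquad(j<J).
\end{equation}
If $j\ge J$, a vote is wrong with probability at most $\varepsilon_j=\exp(-4^{j-J}/18)$ by Lemma~\ref{lem:vote}(iii). The averages $D_n/n$ form a non-negative reverse martingale with mean at most $2\varepsilon_j$. The maximal inequality gives
\begin{equation}\label{eq:above}
\PP_p(A_j=0)\le12\varepsilon_j\qquad(j\ge J).
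\end{equation}

\paragraph{Step 2: the weight at round $J$.}
For $b\ge0$, consider the interval of indices $I_b=\{k:2^b\le u_k<2^{b+1}\}$. Every $k\in I_b$ other than the first has $u_k<8u_{k-1}$, hence $u_k=v_k$. Applying \eqref{eq:L} at the second index of $I_b$ shows that the sum of $e^{-\lambda_k}$ over these $k$ is at most $2$. Also $e^{-\rho_k}\le e^{-\lambda_k}+e^{-1}e^{-\rho_{k-1}}$. Every partial sum $s$ of $\sum_{k\in I_b}e^{-\rho_k}$ thus satisfies $s\le e^{-1}+2+s/e$, so $s\le4$. By \eqref{eq:below},
\[
\prod_{k\in I_b,\;k<J}\E_p8^{A_k}\le\exp(7\cdot4e^{-6})\le1.1 .
\]
Unrolling the recursion gives $w_J=\max_{i\le J}u_i8^{A_i+\dots+A_{J-1}}$. Let $J\in I_{b^*}$. Bound the maximum within each block, sum over the blocks and use independence to obtain
\begin{equation}\label{eq:wJ}
\E_pw_J\le\sum_{b\le b^*}2^{b+1}(1.1)^{b^*-b+1}\le5\cdot2^{b^*}\le5v_J .
\end{equation}

\paragraph{Step 3: variance and exactness.}
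Let $G$ be the least $j\ge J$ such that $V_i=e_{y(p)}$ for all $i\ge j$. It is finite almost surely by the Borel--Cantelli lemma, and it is independent of $w_J$. Since $\PP_p(G=j+1)\le\varepsilon_j$ for $j\ge J$, we have $\E_p8^{G-J}\le C$. As $w_G\le8^{G-J}w_J$, \eqref{eq:wJ} gives $\E_pw_G\le Cv_J$.

The terms of \eqref{eq:W} with $j>G$ vanish. If $l$ is the last round up to $G$ that is carried out, summation by parts gives
\[
W=V_{-1}+w_lV_l-w_0V_{-1}-\sum_{j=0}^{l-1}(w_{j+1}-w_j)V_j .
\]
The weights are non-decreasing, so $\|W\|_1\le1+2w_l\le3\min\{w_G,1/U\}$. The final bound also holds if no round is carried out. Since $\int_0^1\min\{w,1/x\}^2dx\le2w$ for $w\ge1$,
\[
\E_p\|W\|_1^2\le18\,\E_pw_G\le Cv_J .
\]
In particular $W$ is integrable. Integrating the finite sum \eqref{eq:W} over $U$ alone gives $V_{-1}+\sum_{j=0}^G(V_j-V_{j-1})=e_{y(p)}$. Thus $\E_pW=e_{y(p)}$.

\paragraph{Step 4: cost.}
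As $n_j$ is independent of $(w_j,U)$,
\[
\E_pN=1+\sum_{j\ge0}4^j(1+2\E_pn_j)\,\E_p[1/w_j].
\]
By \eqref{eq:below} and \eqref{eq:K}, the rounds $j<J$ contribute at most
\[
39\sum_{j<J}\frac{4^j}{u_j}\le39\sum_{i<J}\frac{4^i}{v_i}\sum_{j\ge i}2^{i-j}\le78c_J .
\]
By \eqref{eq:above}, $\E_p8^{-A_k}\le1/8+12\varepsilon_k\le1/7$ for $k\ge J+4$. Since $w_{J+r}\ge u_J8^{A_J+\dots+A_{J+r-1}}$, this gives $\E_p[1/w_{J+r}]\le7^{4-r}/u_J$ for $r\ge0$. Moreover, $n_{J+r}\le127\rho_{J+r}\le127(1+r)\rho_J$. The rounds $j\ge J$ therefore contribute at most
\[
C\,\frac{4^J\rho_J}{u_J}\sum_{r\ge0}(1+r)(4/7)^r\le C\,\frac{4^J\rho_J}{u_J}.
\]
Choose $i\le J$ with $u_J=8^{J-i}v_i$. Then $\rho_J\le\lambda_i+J-i\le2^{J-i}\lambda_i$, so $4^J\rho_J/u_J\le4^i\lambda_i/v_i=c_i\le c_J$. Hence $\E_pN\le Cc_J$, and in particular $N$ is finite almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:region}(ii)}

We use only the vectors $p_t=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$, and write $\PP_t$ and $\E_t$ for them. Code the labels $1$ and $2$ as $\xi_n=+1$ and $-1$, and let $S_n=\xi_1+\dots+\xi_n$. Let $\mathcal G_n$ be generated by the first $n$ labels and all of the protocol's randomisation. We also run the protocol under $\PP_0$, where $N$ may be infinite.

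Put $t_j=2^{1-j}$ for $j\ge3$. If $|t|\ge t_j$, a vote on $4^j$ labels is wrong with probability at most $e^{-2}$, so $\kappa(p_t)\le4^j$. For such $t$ we have $\E_tW_1=\I\{t>0\}$, $\E_tW_1^2\le v_j$ and $\E_tN\le c_j$. Define
\begin{gather*}
Q_n=n+S_n^2,\qquad Q^*=\sup_{n\le N}Q_n,\qquad T_j=\min\{n:Q_n\ge4^j\},\\
\pi_j=\PP_0(N\ge T_j)=\PP_0(Q^*\ge4^j),\qquad s_j=\E_0\bigl[\min\{1,Q^*/4^j\}^2\bigr].
\end{gather*}
The sequence $s_j$ is non-increasing and $\pi_j\le s_j\le1$. Splitting according to whether $Q^*\ge4^j$ gives
\begin{equation}\label{eq:spi}
s_{j+1}\le\pi_j+s_j/16 .
\end{equation}

The likelihood ratio of $\PP_t$ to $\PP_0$ on $\mathcal G_n$ is $L_t(n)=\prod_{k\le n}(1+t\xi_k)$. Let $n\le T_j$ and $|t|\le2t_j\le1/2$. Then $n\le4^j$ and $|S_n|\le2^j$. From $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
\begin{equation}\label{eq:LR}
e^{-20}\le L_t(n)\le e^4 .
\end{equation}
In the same range $n^2t^2\le16n$, so
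\begin{equation}\label{eq:LR2}
|\partial_t^2L_t(n)|=L_t(n)\Bigl|\Bigl(\frac{S_n-nt}{1-t^2}\Bigr)^2-\sum_{k\le n}\frac1{(1+t\xi_k)^2}\Bigr|\le CQ_n .
\end{equation}

\paragraph{Step 1: small variance forces long runs.}
Let $j\ge3$ and $t=t_j$. Exactness gives
\[
\E_{-t}W_1-3\E_tW_1+2\E_{2t}W_1=-1 .
\]
This combination annihilates affine functions of the parameter. On $E=\{N<T_j\}$, Taylor's theorem and \eqref{eq:LR2} give
\[
|L_{-t}(N)-3L_t(N)+2L_{2t}(N)|\le CQ_N/4^j\le C\min\{1,Q^*/4^j\}.
\]
By \eqref{eq:LR}, $\E_0[W_1^2\I_E]\le Cv_j$. The Cauchy--Schwarz inequality bounds the contribution of $E$ to the combination by $C\sqrt{v_js_j}$. The complement of $E$ belongs to $\mathcal G_{T_j}$ and has probability at most $e^4\pi_j$ under each of the three distributions. It contributes at most $C\sqrt{v_j\pi_j}$. Therefore
\begin{equation}\label{eq:sv}
s_jv_j\ge1/C\qquad(j\ge3).
\end{equation}

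\paragraph{Step 2: long runs cost labels.}
For $x\in[0,\infty]$, summing two geometric series gives $\sum_{i\le j}4^i\min\{1,x/4^i\}^2\le3\min\{x,4^j\}$. Also $\min\{Q^*,4^j\}\le\max_{n\le N\wedge T_j}Q_n$. By Doob's $L^2$ inequality and Wald's identity, this maximum has $\PP_0$-expectation at most $5\E_0[N\wedge T_j]$. With \eqref{eq:LR}, for $j\ge3$,
\begin{equation}\label{eq:sc}
\sum_{i\le j}4^is_i\le15\,\E_0[N\wedge T_j]\le C\,\E_{t_j}N\le Cc_j .
\end{equation}
Together, \eqref{eq:sv} and \eqref{eq:sc} prove \eqref{eq:K} for $(Cc,v)$, since the terms with $i<3$ sum to at most $21\le21c_j$.

\paragraph{Step 3: stopping at one scale causes stopping under $\PP_0$.}
For $k\ge3$, define
\[
F_k=\bigl\{T_k\le N<\infty,\ \text{and}\ |S_n-nt_k|\le nt_k/4+5\cdot2^k\text{ for all }n\le N\bigr\}.
\]
We claim that at most seven of these events hold at once. Let $n$ be the first time at which $Q^*$ is attained, and suppose that $F_k$ holds. If $n\le10\cdot4^k$, then $|S_n|\le30\cdot2^k$, so $4^k\le Q^*<4^{k+5}$. This is possible for at most five $k$. If $n>10\cdot4^k$, then $t_k/2\le S_n/n\le3t_k/2$, which is possible for at most two $k$. Since $F_k\subseteq\{N\ge T_j\}$ for $k\ge j$, it follows that
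\begin{equation}\label{eq:overlap}
\sum_{k\ge j}\PP_0(F_k)\le7\pi_j\qquad(j\ge3).
\end{equation}

Next we bound $\PP_0(F_k)$ from below when $\pi_k>0$. Write $t=t_k$ and $T=T_k$, and let $\pi'=\PP_t(N\ge T)$, so that $\pi'\ge e^{-20}\pi_k$. Under $\PP_t$, the walk $M_n=S_{T+n}-S_T-nt$ is independent of $\mathcal G_T$. By Hoeffding's lemma, $\exp(\pm tM_n/2-nt^2/8)$ are supermartingales. By their maximal inequality,
\[
|M_n|\le nt/4+2\cdot2^k\quad\text{for all }n
\]
with probability at least $1-2e^{-2}\ge1/2$. Since $|S_n-nt|\le3\cdot2^k$ for $n\le T$, we get $\PP_t(F_k)\ge\pi'/2$. Markov's inequality then gives
\[
\PP_t\bigl(F_k\cap\{N\le4c_k/\pi'\}\bigr)\ge\pi'/4 .
\]
On $F_k$ we have $L_t(N)\le e^{tS_N}\le\exp(10+5N/4^k)$. Changing measure at time $N$ yields
\begin{equation}\label{eq:Fk}
\PP_0(F_k)\ge\frac{\pi_k}C\exp\Bigl(-\frac{Cc_k}{4^k\pi_k}\Bigr).
\end{equation}

\paragraph{Step 4: the second inequality.}
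By \eqref{eq:sv}, $s_k>0$. Put $x_k=c_k/(4^ks_k)$, and for $b\ge0$ let $I'_b=\{k\ge3:2^{-b-1}<s_k\le2^{-b}\}$. Every $k\in I'_b$, except the last if there is one, has $s_{k+1}\ge s_k/2$, and hence $\pi_k\ge s_k/3$ by \eqref{eq:spi}. Insert \eqref{eq:Fk} into \eqref{eq:overlap}, taken at the first index of $I_b'$. For an absolute constant $C_1$, this gives
\begin{equation}\label{eq:block}
\sum_{k\in I'_b}e^{-C_1x_k}\le C\qquad\text{for every }b.
\end{equation}
Let $\lambda_k=c_kv_k/4^k$. For $k\ge3$ it is the product of $x_k$ and $s_kv_k$, and both factors are at least $1/C$ by \eqref{eq:sc} and \eqref{eq:sv}. Hence $C_2\lambda_k\ge C_1x_k+s_kv_k$ for an absolute constant $C_2$. For $k\ge\max\{j,3\}$, we use \eqref{eq:sv}, the bound $e^{-x}\le1/x$ and $v_k\ge v_j$ to get
\[
\frac{e^{-C_2\lambda_k}}{v_k}\le e^{-C_1x_k}\,\frac{e^{-s_kv_k}}{v_k}\le Ce^{-C_1x_k}\min\Bigl\{s_k,\frac1{s_kv_j^2}\Bigr\}.
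\]
Summing block by block with \eqref{eq:block}, for every $j\ge0$,
\[
\sum_{k\ge j}\frac{e^{-C_2\lambda_k}}{v_k}\le\frac3{v_j}+C\sum_{b\ge0}\min\Bigl\{2^{-b},\frac{2^{b+1}}{v_j^2}\Bigr\}\le\frac C{v_j}.
\]
Finally, $\lambda_k\ge1/C$ for all $k$, including $k<3$. Increasing $C_2$ by an absolute amount therefore replaces the last constant by $1$. This is \eqref{eq:L} for $(C_2c,v)$. Both conditions are preserved when $c$ is multiplied by a larger constant. \qed

\subsection{Proof of Corollary~\ref{cor:three}}

(i) Necessity follows from \eqref{eq:K}. For sufficiency, take a constant cost $\bar c\ge\max\{1,\sum_j4^j/v_j\}$. Then \eqref{eq:K} holds, and \eqref{eq:L} follows from monotonicity of $v$ and $\sum_ie^{-\lambda_i}\le\sum_i1/\lambda_i\le1$. To reduce the cost, draw one label with one-hot vector $V$. With probability $\gamma$, run the protocol and return $V+(W-V)/\gamma$. Otherwise return $V$. The result is exact, has cost at most $1+\gamma C\bar c$, and has variance $O(v_j/\gamma)$.

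(ii) Necessity follows from \eqref{eq:L} at $j=0$ with constant $v$. If the series converges for some $\gamma$, then $\inf_jc_j/4^j>0$, and the sum tends to zero as $\gamma\to\infty$. Thus $(\gamma c,1)$ is admissible for large $\gamma$.

(iii) The pair $c_j=2^{j+1}$, $v_j=2^j$ is admissible, since $\sum_{i\le j}2^i\le2^{j+1}$ and $2e^{-2}\le1$. The least $j$ with $\kappa(p)\le4^j$ satisfies $2^j\le2\sqrt{\kappa(p)}$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Corollary~\ref{cor:three}(iii) gives $\E N\le CH$, $\E\|W\|_1^2\le CH$ and $\E[W\mid X,P]=e_Y$. Write $W^{(i)}$ for the soft label of example $i$.

(i) The empirical risk $\hat{\mathcal R}(f)$ has mean $\mathcal R(f)$, and its $i$th term is bounded in absolute value by $\|W^{(i)}\|_1$. Symmetrisation, the sub-Gaussian maximal inequality conditional on the data, and Jensen's inequality give
\[
\E\max_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\le2\sqrt{2\log(2|\mathcal F|)\,\E\|W\|_1^2/n}.
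\]
The excess risk is at most twice this maximum.

(ii) Let bin $b$ have probability $m_b$, empirical frequency $\hat m_b$, clean class distribution $g_b$ and prediction $\hat f_b$. Jensen's inequality gives $\Cal(\hat f)\le\sum_bm_b\|\hat f_b-g_b\|_2$. Projection does not increase the distance to $g_b$, so
\[
\Cal(\hat f)\le\sum_b\Bigl\|\frac1n\sum_i\I\{X_i\in b\}(W^{(i)}-g_b)\Bigr\|_2+\sqrt2\sum_b|m_b-\hat m_b| .
\]
The terms inside each norm are independent and centred. By the Cauchy--Schwarz inequality, the two sums over $b$ have second moments at most $d\,\E\|W\|_2^2/n$ and $d/n$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $H<\infty$, the upper bound is Proposition~\ref{prop:finite}(ii) with $d=1$ and $n=\lfloor B/(CH)\rfloor$. For the lower bound, we show that a learner with too small an error would yield a rule that beats the plurality vote. We use the van Trees argument (Gill \& Levit, 1995) and, as in Lee and Valiant (2021), isolate one example by simulating the others.

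\paragraph{Step 1: a family of distributions.}
Choose finitely many disjoint measurable sets $\mathcal C_a$ of noise levels with $\mu_a=\mu(\mathcal C_a)>0$. We require that $\kappa$ equals a constant $\kappa_a$ on $\mathcal C_a$, and that $\mathcal C_a$ has total variation diameter at most $1/(10\kappa_a)$. The supremum of $\sum_a\mu_a\sqrt{\kappa_a}$ over such choices is $H$. It suffices to prove the lower bound with this sum in place of $H$.

Let the coordinates of $\phi(\sigma)\in\mathbb R^{K!-1}$ be an orthonormal basis for the mean-zero functions of a uniform permutation $\sigma$. There is a matrix $\Lambda$ with
\[
e_{\sigma(1)}-\mathbf 1_K/K=\Lambda\phi(\sigma),\qquad\|\Lambda\|_F^2=1-1/K\ge1/2 .
\]
Let $\theta=(\theta_a)_a$, with $\theta_a\in\mathbb R^{K!-1}$, have all coordinates in $[-\eta,\eta]$. Take $\eta>0$ so small that $|\theta_a^\top\phi(\sigma)|\le1/2$ always. Under $\theta$, draw $X\sim\mu$. If $X\in\mathcal C_a$, draw $\sigma$ with density $1+\theta_a^\top\phi(\sigma)$ relative to the uniform distribution. If $X$ is in none of the sets, draw $\sigma$ uniformly. Set $P=\sigma X$. Then $P^\downarrow=X\sim\mu$ and
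\[
\psi(\theta):=\E_\theta e_Y=\mathbf 1_K/K+\sum_a\mu_a\Lambda\theta_a .
\]
Give the coordinates of $\theta$ independent priors with density $\eta^{-1}\cos^2(\pi x/2\eta)$. Each has Fisher information $\iota=\pi^2/\eta^2$.

Fix an informed learner with budget $B$ and $n$ examples, and put $\hat g=\int\hat f\,d\mu$. By Jensen's inequality, $\Cal(\hat f)\ge\|\hat g-\psi(\theta)\|_2$. The learner's worst-case risk is therefore at least the Bayes risk $R=\E\|\hat g-\psi(\theta)\|_2^2$. Let $B_a$ be its expected number of requests on examples in $\mathcal C_a$, averaged over the prior. Then $\sum_aB_a\le B$.

\paragraph{Step 2: the Fisher information.}
Let $\beta_i$ be the posterior mean of $\phi(\sigma_i)$, under a uniform $\sigma_i$, given $X_i$ and the labels received for example $i$. Set $\beta_i=0$ for impossible label sequences. The learner's decisions contribute no factor depending on $\theta$ to the likelihood. Relative to $\theta=0$, the likelihood of the whole transcript is thus
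\[
\prod_a\ \prod_{i:X_i\in\mathcal C_a}(1+\theta_a^\top\beta_i).
\]
An example in $\mathcal C_a$ contributes $\beta_i/(1+\theta_a^\top\beta_i)$ to the score for $\theta_a$. This is the conditional expectation, under $\theta$, of $\phi(\sigma_i)/(1+\theta_a^\top\phi(\sigma_i))$. Given the inputs, it evolves during the interaction as a bounded martingale started at zero. Each request changes only one of these martingales, and that one is chosen before the answer is seen. Products of the martingales of distinct examples are therefore bounded martingales with mean zero. It follows that the Fisher information is block diagonal. Averaged over the prior, its blocks are
\[
\mathcal I_a=\sum_i\E\Bigl[\I\{X_i\in\mathcal C_a\}\frac{\beta_i\beta_i^\top}{(1+\theta_a^\top\beta_i)^2}\Bigr].
\]

For each $a$, define a \emph{single-example experiment} with a hidden permutation $\sigma$. Draw $\theta$ from the prior, a uniform index $i$, an input $X_i\sim\mu(\cdot\mid\mathcal C_a)$, and the other $n-1$ examples under $\theta$. Run the learner, answering its requests on example $i$ with draws from $\sigma X_i$. Let $N'$ be the number of these draws, and let $\beta=\beta_i$. The experiment depends on $\sigma$ only through these draws.

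Write $\E_a$ for expectation in this experiment with uniform $\sigma$, and put $G_a=\E_a[\beta\beta^\top]$. Here $\beta$ is the posterior mean of $\phi(\sigma)$, so $\E_a\beta=0$ and $\E_a[\beta\phi(\sigma)^\top]=G_a$. The original Bayesian experiment, with uniform $i$ and conditioned on $X_i\in\mathcal C_a$, has density $1+\theta_a^\top\phi(\sigma)\in[1/2,3/2]$ relative to this one. Since also $1+\theta_a^\top\beta\ge1/2$,
\begin{equation}\label{eq:single}
\mathcal I_a\preceq6n\mu_aG_a,\qquad \E_aN'\le\frac{2B_a}{n\mu_a}.
\end{equation}

\paragraph{Step 3: a lower bound on the Bayes risk.}
Define
\[
\Sigma_a=6n\mu_aG_a+\iota\,\mathrm{Id},\qquad M_a=\mu_a\Lambda\Sigma_a^{-1},\qquad R_a=\tr(M_a\Sigma_aM_a^\top).
\]
Let $\zeta_a$ be the gradient in $\theta_a$ of the logarithm of prior times likelihood. The likelihood is a polynomial in $\theta$ with bounded coefficients, and the prior vanishes on the boundary. Integration by parts gives $\E[(\hat g-\psi(\theta))\zeta_a^\top]=\mu_a\Lambda$. Different $\zeta_a$ are uncorrelated, and $\E[\zeta_a\zeta_a^\top]=\mathcal I_a+\iota\,\mathrm{Id}\preceq\Sigma_a$. Hence
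\[
\E\Bigl\langle\hat g-\psi(\theta),\sum_aM_a\zeta_a\Bigr\rangle=\sum_aR_a,\qquad\E\Bigl\|\sum_aM_a\zeta_a\Bigr\|_2^2\le\sum_aR_a .
\]
By the Cauchy--Schwarz inequality, $R\ge\sum_aR_a$.

\paragraph{Step 4: a voting rule.}
Let $\delta_0=\min_a\mu_a^2/(400\iota)$, which does not depend on $B$, $n$ or the learner. Suppose that $R\le\delta_0$, and fix $a$. In the single-example experiment, let $W'=6nM_a\beta$. Then
\[
\E_a\|W'\|_2^2=36n^2\tr(M_aG_aM_a^\top)\le\nu:=6nR_a/\mu_a .
\]
Expanding in the basis $\phi$ gives $\E_a[\beta\mid\sigma]=G_a\phi(\sigma)$. Hence $\E_a[W'\mid\sigma]=(\Lambda-\iota M_a/\mu_a)\phi(\sigma)$, and
\[
\E_a\bigl\|\E_a[W'\mid\sigma]-(e_{\sigma(1)}-\mathbf 1_K/K)\bigr\|_2^2=\frac{\iota^2\|M_a\|_F^2}{\mu_a^2}\le\frac{\iota R_a}{\mu_a^2}\le\frac1{400}.
\]
In particular, $\nu\ge(2^{-1/2}-1/20)^2\ge2/5$.

Repeat the experiment $r=\lceil100\nu\rceil\le103\nu$ times, with the same uniform $\sigma$ and otherwise independently. The average of $\mathbf 1_K/K+W'$ has mean squared distance at most $1/100+1/400=1/80$ from $e_{\sigma(1)}$. Its unique largest coordinate is $\sigma(1)$ unless the squared distance is at least $1/2$, which has probability at most $1/40$. Abort if more than $m=\lfloor10r\,\E_aN'\rfloor$ draws depending on $\sigma$ are needed. By Markov's inequality, this has probability at most $1/10$.

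Suppose that $m<\kappa_a$, and fix $x^*\in\mathcal C_a$. Replace each draw from $\sigma X_i$ by a draw from $\sigma x^*$. Coupling the draws one at a time shows that the success probability changes by at most $m/(10\kappa_a)\le1/10$. The resulting rule uses at most $m$ draws from $\sigma x^*$ and finds $\sigma(1)$ with probability at least $1-1/40-1/5>2/3$. This contradicts Lemma~\ref{lem:vote}(i), since $\alpha_m(x^*)<2/3$. Therefore, by \eqref{eq:single},
\[
\kappa_a\le m\le1030\,\nu\,\E_aN'\le C\,\frac{R_aB_a}{\mu_a^2}.
\]
Summing over $a$ and applying the Cauchy--Schwarz inequality,
\[
\sum_a\mu_a\sqrt{\kappa_a}\le C\sum_a\sqrt{R_aB_a}\le C\sqrt{RB}.
\]
Every informed learner with budget $B$ thus satisfies
\[
BR\ge\min\Bigl\{B\delta_0,\ \frac1C\Bigl(\sum_a\mu_a\sqrt{\kappa_a}\Bigr)^2\Bigr\}.
\]
Letting $B\to\infty$ and then taking the supremum over the sets $\mathcal C_a$ completes the proof, including the case $H=\infty$. \qed

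\end{document}
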